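# A Short Soundness Proof for Default, Weak and Strict Negations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Yamasaki's soundness theorem for ground logic programs with default, weak and strict negations. As in the original proof, every success and failure is understood to have a well-founded derivation by the rules of the procedure. Read as equivalences, the rules become the 3-valued truth tables, so that they yield a model directly. The proof needs no SLD resolution, no analysis of negative loops and no finiteness of the program.

## 1 Introduction

Negation as failure has a natural account in 3-valued logic, since a goal may succeed, fail or do neither (Fitting 1985; Kunen 1987). Success and failure can be defined inductively, without search trees (Kunen 1989; Apt and Doets 1994). Yamasaki (2006) extends such a definition to programs with default ($not$), weak ($\sim_w$) and strict ($\sim_s$) negations. His main result, Theorem 4.1 of that paper, is that a successful atom is true in a 3-valued Herbrand model which satisfies two conditions on least fixpoints.

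For example, suppose that the inspection of a product never reaches a verdict:

(a) $defect \leftarrow defect$

(b) $ship \leftarrow\ \sim_w defect$

(c) $certify \leftarrow\ \sim_s defect$

(d) $intact \leftarrow not\ defect$

The atom $defect$ neither succeeds nor fails. Consequently $ship$ succeeds, $certify$ fails, and $intact$ does neither. All three negations exchange **t** (true) and **f** (false). They differ only on **u** (undefined):

$$not:\ \mathbf u\mapsto\mathbf u,\qquad \sim_w:\ \mathbf u\mapsto\mathbf t,\qquad \sim_s:\ \mathbf u\mapsto\mathbf f.$$

The original proof, which is the only one we know of, has four parts.

(i) Least fixpoints are described by SLD resolvents that contain only negative literals. This rests on the soundness and completeness of SLD resolution.

(ii) Success and failure are shown to be disjoint by means of an auxiliary relation, its transitive closure, and a negative loop obtained from the finiteness of the Herbrand base.

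(iii) Three inclusions are proved, each by passing through resolvents.

(iv) A further condition is verified, and a separate theorem, proved by cases, shows that these facts give a model.

We reverse the order and obtain the model first. Two of the three inclusions then come at once, because they hold in every model. Disjointness and the third inclusion are short inductions on derivations. Resolvents, negative loops and the separate criterion for models are no longer needed. The result holds for finite and infinite ground programs, whenever the success and failure relations are generated by the rules in the sense of *Definition* 4.1. The original proof uses this property too, and *Example* 4.1 shows that the theorem is false without it.

The theorem and the choice of the model are Yamasaki's, and the tools are standard. Reading rules as equivalences is the idea of the completion (Clark 1978). For default negation, reasoning by induction on success and failure is found in (Kunen 1989; Stärk 1998). Bounding a least model by a set closed under the clauses goes back to (van Emden and Kowalski 1976), and is advocated in place of operational arguments in (Drabent and Miłkowska 2005).

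Section 2 fixes the notation. Section 3 proves the two inclusions that hold in every model. Section 4 presents the procedure and proves the theorem. Section 5 contains some remarks.

## 2 Negation in Logic Programs

### 2.1 Programs and 3-Valued Models

All expressions are ground. A literal is an atom $A$, called positive, or one of $not\ A$, $\sim_w A$ and $\sim_s A$, called negative. The letters $G,G_1,G_2$ range over finite, possibly empty, sequences of literals, and $G^+$ consists of the positive literals of $G$. A goal has the form $\leftarrow G$, and $\square$ is the empty goal.

A program $P$ is a set of clauses $A\leftarrow G$. For such a clause we call $G$ a *body of* $A$. Atoms are taken from the Herbrand base $B_P$, and $\overline X$ denotes $B_P-X$.

*Definition 2.1*

A 3-valued Herbrand interpretation is a pair $(T,F)$ of disjoint subsets of $B_P$. It gives literals the following values, and the value **u** in all remaining cases.

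| Literal | has value **t** iff | has value **f** iff |
|---|---|---|
| $A$ | $A\in T$ | $A\in F$ |
| $not\ A$ | $A\in F$ | $A\in T$ |
| $\sim_w A$ | $A\notin T$ | $A\in T$ |
| $\sim_s A$ | $A\in F$ | $A\notin F$ |

The value of $G$ is the minimum of the values of its literals in the order $\mathbf f<\mathbf u<\mathbf t$, and is **t** if $G$ is empty. The interpretation is a *3-valued Herbrand model* of $P$ if, for every clause $A\leftarrow G$ of $P$, the value of $A$ is at least that of $G$.

### 2.2 Least Fixpoints, Recalled

A program $Q$ is definite if it contains no negative literal. For a set $X$ of atoms, let $U_Q(X)$ be the set of heads of those clauses of $Q$ whose body atoms all lie in $X$. We call $X$ *closed under* $Q$ if $U_Q(X)\subseteq X$.

The union $U_Q\uparrow\omega$ of the increasing sets $\emptyset,\ U_Q(\emptyset),\ U_Q(U_Q(\emptyset)),\ldots$ is the least set closed under $Q$ (van Emden and Kowalski 1976). Indeed, it is closed because bodies are finite, and any closed set contains each term of the sequence in turn.

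## 3 Models for Three Negations

We recall the mapping in terms of which the theorem is stated (Yamasaki 2006).

*Definition 3.1*

Let $I,J,K\subseteq B_P$. The definite program $P[I,J,K]$ consists of the clauses $A\leftarrow G^+$ for which $A\leftarrow G$ is in $P$ and the atoms occurring in $G$ under $not$, $\sim_w$ and $\sim_s$ belong to $I$, $J$ and $K$, respectively. We put
$$\Sigma_P(I,J,K)=U_{P[I,J,K]}\uparrow\omega .$$

*Lemma 3.1*

Every 3-valued Herbrand model $(T,F)$ of $P$ satisfies
$$\Sigma_P(F,\overline T,F)\subseteq T\qquad\text{and}\qquad \Sigma_P(\overline T,\overline T,F)\subseteq\overline F .$$

*Proof*

For $v\in\{\mathbf t,\mathbf u\}$, let $P_v$ consist of the clauses $A\leftarrow G^+$ such that $A\leftarrow G$ is in $P$ and all negative literals of $G$ have value at least $v$. By *Definition* 2.1,
$$P_{\mathbf t}=P[F,\overline T,F],\qquad P_{\mathbf u}=P[\overline T,\overline T,F].\tag{1}$$
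If the atoms of $G^+$ also have value at least $v$, then so does $G$, and hence so does $A$. Thus the set of atoms of value at least $v$ is closed under $P_v$, and therefore contains $U_{P_v}\uparrow\omega$. This set is $T$ for $v=\mathbf t$ and $\overline F$ for $v=\mathbf u$. □

## 4 Soundness of the Procedure

The procedure concerns two relations $suc_P$ and $fail_P$ on goals. We abbreviate $suc_P(\leftarrow G)$ to $suc(G)$, read "$G$ succeeds", and $fail_P(\leftarrow G)$ to $fail(G)$, read "$G$ fails". The rules, with their labels from (Yamasaki 2006), are as follows.

- (a) $suc(G_1),\ suc(G_2)\Rightarrow suc(G_1,G_2)$.
- (b) $fail(G)\Rightarrow fail(G_1,G,G_2)$.
- (i) $suc(\square)$.
- (ii) $suc(G)$ for a body $G$ of $A$ $\Rightarrow suc(A)$.
- (iii) $fail(A)\Rightarrow suc(not\ A)$.
- (iv) $suc(A)$ does not hold $\Rightarrow suc(\sim_w A)$.
- (v) $fail(A)\Rightarrow suc(\sim_s A)$.
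- (vi) $A$ has no body $\Rightarrow fail(A)$.
- (vii) $fail(G)$ for every body $G$ of $A$ $\Rightarrow fail(A)$.
- (viii) $suc(A)\Rightarrow fail(not\ A)$.
- (ix) $suc(A)\Rightarrow fail(\sim_w A)$.
- (x) $fail(A)$ does not hold $\Rightarrow fail(\sim_s A)$.

Yamasaki defines the relations recursively, as the least closure under these rules. Since (iv) and (x) have negative assumptions, we state the meaning explicitly.

*Definition 4.1*

Let a pair $(suc_P,fail_P)$ be given, and regard the assumptions of (iv) and (x) as side conditions evaluated in this pair. A *derivation* is a tree of statements with no infinite branch, in which each node follows from its children by a rule. The pair is *generated by the rules* if the statements that hold in it are exactly the roots of derivations.

Equivalently, the pair is the least one closed under the rules, once the side conditions have been so evaluated. This is the stable reading of negative assumptions (Gelfond and Lifschitz 1988; Bol and Groote 1996). The original proof uses leastness in this way: it applies rules backwards, and it rejects a success that cannot be traced back to $suc(\square)$. We do not require the generated pair to be unique.

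The following example, which is not used in the proof, shows why "least" cannot be taken among all pairs that merely satisfy the rules as implications.

*Example 4.1*

Let $P=\{p\leftarrow\ \sim_w p\}$. Every pair satisfying the implications contains $suc(p)$, by (iv) and (ii), and then $fail(p)$, by (ix) and (vii). So (iv) and (x) are vacuous, and closing these two statements under the other rules gives a least such pair. In it $p$ succeeds. However, $p\in T$ implies $\Sigma_P(F,\overline T,F)=\emptyset\neq T$ for every $F$. Thus no model satisfies conditions (a) and (b) of the theorem below.

We now read the rules as equivalences.

*Lemma 4.1*

In a pair generated by the rules, the following hold.

| Row | Goal | succeeds iff | fails iff | Rules |
|---|---|---|---|---|
| 1 | $G$ | every literal of $G$ succeeds | some literal of $G$ fails | (i), (a); (b) |
| 2 | $A$ | some body of $A$ succeeds | every body of $A$ fails | (ii); (vi), (vii) |
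| 3 | $not\ A$ | $A$ fails | $A$ succeeds | (iii); (viii) |
| 4 | $\sim_w A$ | $A$ does not succeed | $A$ succeeds | (iv); (ix) |
| 5 | $\sim_s A$ | $A$ fails | $A$ does not fail | (v); (x) |

*Proof*

Each "if" follows from the rules listed.

For "only if" in row 1, use induction on the derivation. If $G$ is a single literal, there is nothing to prove. Otherwise the last rule is (i), (a) or (b). The claim is vacuous for (i), and passes from the premises to the conclusion of (a) and (b). In particular, $\square$ does not fail.

For the other rows, take a derivation of the statement. Passing to a subtree, we may assume that the statement occurs only at the root. As it concerns a single literal, a last step (a) or (b) would have as a premise either the statement itself or $fail(\square)$. So the last rule is one listed for the entry, and its assumptions give the stated condition. □

The next theorem is Theorem 4.1 of (Yamasaki 2006), with the model named and the finiteness assumption removed.

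*Theorem 4.1*

Let $P$ be a ground program, and let $(suc_P,fail_P)$ be generated by the rules. Put
$$T=\{A\in B_P\mid suc_P(\leftarrow A)\},\qquad F=\{A\in B_P\mid fail_P(\leftarrow A)\}.$$
Then $(T,F)$ is a 3-valued Herbrand model of $P$ such that:

(a) $A\in T$ whenever $suc_P(\leftarrow A)$,

(b) $\Sigma_P(F,\overline T,F)=T$,

(c) $F\subseteq\overline{\Sigma_P(\overline T,\overline T,F)}$.

*Proof*

Rows refer to *Lemma* 4.1.

*Disjointness.* Call $suc(G)$ and $fail(G)$ opposite statements. We show by induction on a derivation that the opposite of its root does not hold. Consider the last rule.

- Rules of row 1: $\square$ does not fail. If neither $G_1$ nor $G_2$ fails, then $G_1,G_2$ does not fail. If $G$ does not succeed, then $G_1,G,G_2$ does not succeed.
- Rules of row 2: If some body of $A$ does not fail, then $A$ does not fail. If no body of $A$ succeeds, then $A$ does not succeed.
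- Rules of row 3: The opposite of the conclusion is equivalent to the opposite of the premise.
- Rules of rows 4 and 5: The two conditions in the row contradict each other.

Hence $T\cap F=\emptyset$.

*The model.* The definition of $T$ and $F$, together with rows 3–5, is now the table of *Definition* 2.1. So a literal has value **t** exactly when it succeeds, and value **f** exactly when it fails. By row 1, the same holds for bodies. Row 2 then says that a clause with a true body has a true head, and a clause with a false head has a false body. Thus $(T,F)$ is a model of $P$.

*The three conditions.* Condition (a) holds by the definition of $T$. Put $M=\Sigma_P(F,\overline T,F)$. *Lemma* 3.1 gives condition (c) and $M\subseteq T$.

To obtain $T\subseteq M$, we show by induction on a derivation of $suc(G)$ that the atoms of $G^+$ lie in $M$. Rule (a) only concatenates goals, and rules (i), (iii), (iv) and (v) introduce no positive literal. In rule (ii), $suc(A)$ is inferred from $suc(G)$ for a body $G$ of $A$. Then $G$ has value **t**, so $A\leftarrow G^+$ belongs to $P[F,\overline T,F]$ by (1). The set $M$ is closed under this program, and contains the atoms of $G^+$ by the induction hypothesis. Hence $A\in M$. □

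## 5 Concluding Remarks

Weak and strict negations cause no difficulty for soundness, because their success and failure conditions are complementary. Their difficulty lies in the existence of the relations, which is a hypothesis here as in the original theorem. For instance, the program of *Example* 4.1 has no generated pair. We add two remarks on the scope of the proof.

(i) Yamasaki also describes a method that intersects pairs taken from rule closures. If at least one of the intersected pairs comes from a generated pair, then an atom that succeeds in the intersection succeeds in that generated pair, and *Theorem* 4.1 supplies the required model. *Example* 4.1 shows that this proviso cannot simply be omitted.

(ii) The design of a procedure for an infinite Herbrand base is left as a problem in (Yamasaki 2006). *Theorem* 4.1 shows that the abstract rules remain sound in that case. It does not provide an effective way to compute the relations.
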